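# Replacing the W-Mapping in Viscosity Algorithms: A Folding Criterion and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

We determine which finite formulas, built from nonexpansive mappings by composition and convex combination, can replace the W-mapping in a viscosity algorithm for mixed equilibrium problems, fixed-point problems, and variational inclusions in a real Hilbert space. A formula works on every solvable problem if and only if its graph collapses to a point under forward folding. For mappings that are differentiable at a common fixed point, backward folds are allowed as well. We also find the optimal worst-case residual of deterministic methods that access two or more mappings only through the formula. In infinite dimensions, with prescribed Hölder orders of differentiability at a common fixed point in the unit ball, the residual after $n$ calls has order $n^{-\sigma/(1+\sigma)}$, where $\sigma\in[0,1]$ is computed by folding. Halpern's iteration attains this order.

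## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $F(T)$ is the fixed point set of a mapping $T$. Given bifunctions $F_1,\dots,F_N$ on $C\times C$ and $\varphi:C\to\mathbb R$, the *system of mixed equilibrium problems* asks for $x\in C$ with
$$F_k(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad \forall y\in C,\ k=1,\dots,N.\tag{1.1}$$
We write SMEP for its solution set and $K^{F_k}_r$ for the resolvent of the $k$th problem. For $B:H\to H$ and a maximal monotone $M$, the solutions of the *variational inclusion* $0\in Bx+Mx$ form the set $I(B,M)$, and $J_{M,\lambda}=(I+\lambda M)^{-1}$. For nonexpansive mappings $T_i:H\to H$, put
$$\mathcal F=\bigcap_iF(T_i),\qquad \theta=\mathcal F\cap\mathrm{SMEP}\cap I(B,M).$$

In 1967, Halpern [1] introduced an anchored iteration for one nonexpansive mapping. Moudafi [2] replaced the anchor by a contraction $f$, and Marino and Xu [3] added a strongly positive operator $A$. To apply these methods to a family, one merges it into a single mapping $V$ satisfying
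$$F(V)=\mathcal F\qquad\text{whenever }\mathcal F\neq\emptyset.\tag{1.2}$$

In 1973, Bruck [4] proved (1.2) for convex combinations. In 2001, Shimoji and Takahashi [5] proved it for the limit of the *W-mappings*
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1},\tag{1.3}$$
where $\lambda_k>0$ and $\sup_k\lambda_k<1$. The K-mapping of Kangtunyakarn and Suantai [6] is another formula with this property. Reich and Zalas [7] allow nested compositions and convex combinations, but their operators are strongly quasi-nonexpansive. The recent preprint [8] gives weight-dependent rates for W-mappings under an additional quantitative hypothesis. For the residual of a single mapping, the optimal rate is of order $1/n$, by Lieder [9] and Park and Ryu [10].

In 2012, Chamnarnpan and Kumam [11] studied the algorithm
$$\begin{aligned}u_n&=K^{F_N}_{r_{N,n}}\cdots K^{F_1}_{r_{1,n}}x_n,\\ x_{n+1}&=P_C\big[\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)V_nJ_{M,\lambda}(u_n-\lambda Bu_n)\big]\end{aligned}\tag{1.4}$$
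with $V_n=W_n$. In their numerical section [11, (5.9)], they expand $W_n$ as
$$E_n=\sum_{k=0}^{n-1}\pi_k(1-\lambda_{k+1})T_1\cdots T_k+\pi_nT_1\cdots T_n,\qquad \pi_k=\lambda_1\cdots\lambda_k,\quad\pi_0=1.\tag{1.5}$$
The identity $W_n=E_n$ holds for affine mappings, which suffices for their example. For nonlinear mappings, $E_n$ is a different formula. This raises two questions: which formulas may stand in the place of $W_n$, and how does the choice affect the attainable rate?

In this paper, we answer both questions for finite formulas.

- Theorem 3.1 gives a necessary and sufficient condition for (1.2), and for the convergence of (1.4), when any prescribed subset of the mappings is differentiable at a common fixed point.
- Theorems 3.3 and 3.4 give an error bound and, for at least two mappings in infinite dimensions, matching upper and lower bounds for deterministic methods that use only values of $V$.
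- Corollary 4.1 shows that a convex combination of products works for all differentiable families exactly when the products generate the free group.

For example, suppose that $m\ge2$ mappings are differentiable of order $1+s$ at a common fixed point, with $0<s\le1$. Then the optimal residual has order $n^{-1/2}$ for $W_m$ and order $n^{-s/(1+s)}$ for $E_m$. Without differentiability, $E_m$ can fail altogether.

To our knowledge, neither the characterization nor these intermediate exponents have appeared before. The combinatorial operations are classical: forward folding is the congruence closure of Nelson and Oppen [12], and two-sided folding is due to Stallings [13]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [14] and a shift operator as in [10].

## 2. Preliminaries

Whenever (1.4) is considered, we assume the following.

- **(H1)** Each $F_k$ is monotone. For all $r>0$ and $x\in H$, some $u=K_r^{F_k}x\in C$ satisfies $F_k(u,y)+\varphi(y)-\varphi(u)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Sufficient conditions are recalled in [11, Lemma 2.7].
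- **(H2)** $B$ is $\beta$-inverse-strongly monotone, $M$ is maximal monotone, and $0<\lambda<2\beta$.
- **(H3)** $A$ is bounded and self-adjoint with $A\ge\bar\gamma I$, the mapping $f:C\to C$ is an $\alpha$-contraction, and $0<\gamma<\bar\gamma/\alpha$.
- **(C1)** $\epsilon_n\in(0,1)$, $\epsilon_n\to0$, $\sum\epsilon_n=\infty$, and $\sum|\epsilon_{n+1}-\epsilon_n|<\infty$.
- **(C2)** $\inf_nr_{k,n}>0$ and $\sum_n|r_{k,n+1}-r_{k,n}|<\infty$ for every $k$.

Adding two of the inequalities in (H1) shows that $K_r=K_r^{F_k}$ is single-valued and firmly nonexpansive, and that
$$\|K_rx-K_{r'}x\|\le|1-r'/r|\,\|x-K_rx\|.\tag{2.1}$$
Its fixed points are the solutions of the $k$th problem. The mapping $J_{M,\lambda}(I-\lambda B)$ is averaged and has fixed point set $I(B,M)$; see [15].

**Lemma 2.1** (see [16]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+b_n$, where $t_n\in(0,1)$ and $\sum t_n=\infty$. If $\sum|b_n|<\infty$ or $\limsup b_n/t_n\le0$, then $a_n\to0$.*

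**Lemma 2.2** (see [9]). *Let $V:H\to H$ be nonexpansive, $q\in F(V)$, $x_1=0$, and $x_{n+1}=\frac n{n+1}Vx_n$. Then $\|x_n-Vx_n\|\le2\|q\|/n$.*

The next lemma combines standard arguments from [3, 17]. It reduces the convergence of (1.4) to (1.2).

**Lemma 2.3.** *Let $V_n:H\to H$ be nonexpansive with $\mathcal F\subset F(V_n)$, and suppose that $\sum_n\sup_{\|x\|\le R}\|V_{n+1}x-V_nx\|<\infty$ for every $R$. If $V=\lim V_n$ satisfies $F(V)=\mathcal F$ and $\theta\ne\emptyset$, then (1.4) converges strongly to the unique $q\in\theta$ with*
$$\langle(\gamma f-A)q,p-q\rangle\le0,\qquad\forall p\in\theta.\tag{2.2}$$

*Proof.* Put $\mu=\bar\gamma-\gamma\alpha$. Since $A-\gamma f$ is Lipschitz and $\mu$-strongly monotone, $q$ exists and is unique. Put $w=(\gamma f-A)q$ and
$$S_n=V_nJ_{M,\lambda}(I-\lambda B)K^{F_N}_{r_{N,n}}\cdots K^{F_1}_{r_{1,n}}.$$
By (C2) and (2.1), the $S_n$ have the same summability property as the $V_n$. Their limit $S$ is the corresponding product with $V$ and the limiting parameters.

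All factors of $P_CS$ fix $q$, and all except possibly $V$ are averaged. At a fixed point of $P_CS$, no factor can decrease the distance to $q$. Hence the averaged factors do not move their arguments, and then neither does $V$. Thus $F(P_CS)=\theta$.

For large $n$, the map $x_n\mapsto x_{n+1}$ is a $(1-\mu\epsilon_n)$-contraction that moves $q$ by at most $\epsilon_n\|w\|$. So $\{x_n\}$ is bounded, and
$$\|x_{n+1}-x_n\|\le(1-\mu\epsilon_n)\|x_n-x_{n-1}\|+b_n$$
with $\sum|b_n|<\infty$. Lemma 2.1 gives $x_{n+1}-x_n\to0$, whence $x_n-P_CSx_n\to0$. By demiclosedness, all weak cluster points lie in $\theta$, so $\limsup\langle w,x_n-q\rangle\le0$. Finally, firm nonexpansiveness of $P_C$ gives
$$\|x_{n+1}-q\|^2\le(1-\mu\epsilon_n)\|x_n-q\|\,\|x_{n+1}-q\|+\epsilon_n\langle w,x_{n+1}-q\rangle.$$
Therefore $\|x_{n+1}-q\|^2\le(1-\mu\epsilon_n)\|x_n-q\|^2+2\epsilon_n\langle w,x_{n+1}-q\rangle$, and Lemma 2.1 applies. □

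We now make the notion of a formula precise.

**Definition 2.4.** A *scheme* $\Sigma$ in the letters $1,\dots,m$ has nodes $0,1,\dots,\ell$. Each node $v\ge1$ is of one of two kinds.

- An *evaluation node* has a parent $u<v$ and a letter $i$. We write $u\xrightarrow{i}v$.
- An *averaging node* has parents $u,u'<v$ and a weight $t_v\in(0,1)$.

Every node except $\ell$ must be a parent, and every letter must occur. Given $T_1,\dots,T_m$ and $x\in H$, the *node values* are $y_0=x$ and, according to the kind of $v$,
$$y_v=T_iy_u\qquad\text{or}\qquad y_v=t_vy_u+(1-t_v)y_{u'}.$$
The mapping defined by $\Sigma$ is $Vx=y_\ell$.

For nonexpansive $T_i$, the mapping $V$ is nonexpansive and $\mathcal F\subset F(V)$.

**Definition 2.5.** For $D\subset\{1,\dots,m\}$, let $\sim$ be the smallest equivalence relation on the nodes that obeys the following rules.

- **(R1)** $0\sim\ell$, and each averaging node is equivalent to both its parents.
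- **(R2)** *Forward fold:* if $u\xrightarrow{i}v$, $u'\xrightarrow{i}v'$, and $u\sim u'$, then $v\sim v'$.
- **(R3)** *Backward fold:* if $i\in D$, $u\xrightarrow{i}v$, $u'\xrightarrow{i}v'$, and $v\sim v'$, then $u\sim u'$.

We say that $\Sigma$ *collapses over $D$* if all nodes are equivalent.

The relation does not depend on the weights. It is obtained from equality by at most $\ell$ mergers of two classes, each required by one of the rules.

**Lemma 2.6.** *For each scheme there is a constant $c_\Sigma$ with the following property. Let the $T_i$ be nonexpansive, $q\in\mathcal F$, and $x\in H$. Then the quantities*
$$\|y_u-y_{u'}\|^2\quad(u,u'\text{ the parents of an averaging node}),\qquad \|y_u-q\|^2-\|y_v-q\|^2\quad(u\xrightarrow{i}v)$$
*all lie between $0$ and $c_\Sigma\|x-q\|\,\|x-Vx\|$.*

*Proof.* Put $d_v=\|x-q\|^2-\|y_v-q\|^2$. At an evaluation node $d_v\ge d_u$, and at an averaging node
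$$d_v=t_vd_u+(1-t_v)d_{u'}+t_v(1-t_v)\|y_u-y_{u'}\|^2.$$
Thus all $d_v\ge0$. Let $t\in(0,1]$ be a lower bound for all $t_v$ and $1-t_v$. Since every node other than $\ell$ is a parent, downward induction gives
$$d_v\le t^{-\ell}d_\ell\le2t^{-\ell}\|x-q\|\,\|x-Vx\|.$$
We may take $c_\Sigma=2t^{-\ell-2}$. □

If a linear operator $L$ with $\|L\|\le1$ preserves the norm of $y$, then $y=L^*Ly$. Backward folds rest on a nonlinear version of this classical fact.

**Lemma 2.7.** *Let $T:H\to H$ be nonexpansive with $T0=0$, let $L$ be bounded and linear, and put $d=\|y\|^2-\|Ty\|^2$. Then*
$$\langle y-L^*Ty,h\rangle\le\tfrac12(d+\|h\|^2)+\|y\|\,\|Th-Lh\|,\qquad\forall h\in H.\tag{2.3}$$
*In particular, if $d=0$ and $L$ is the Gâteaux derivative of $T$ at $0$, then $y=L^*Ty$.*

*Proof.* Expanding $\|Ty-Th\|^2\le\|y-h\|^2$ gives $\langle y,h\rangle-\langle Ty,Th\rangle\le\frac12(d+\|h\|^2)$, which implies (2.3). For the last claim, replace $h$ by $th$, divide by $t$, and let $t\downarrow0$. □

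**Lemma 2.8.** *Suppose that $\Sigma$ does not collapse over $D$. Let $\Omega$ be the set of classes $[v]$, let $o=[0]$, and let $Z$ be a Euclidean space with orthonormal basis $\{e_\omega\}_{\omega\in\Omega}$. There are maps $\tau_i:\Omega\to\Omega$ and nonexpansive, norm-preserving mappings $\Phi_i:Z\to Z$ such that:*

1. *$\tau_i[u]=[v]$ whenever $u\xrightarrow{i}v$, and $\tau_io\ne o$ for some $i$;*
2. *$\Phi_i(te_\omega)=te_{\tau_i\omega}$ for $t\ge0$;*
3. *for $i\in D$, the map $\tau_i$ is a permutation and $\Phi_i$ is linear.*

*Proof.* By (R2), $[u]\mapsto[v]$ is a well-defined partial map for each letter. By (R3), it is injective for $i\in D$. Extend it to $\Omega$, as a permutation when $i\in D$. If every $\tau_i$ fixed $o$, induction on $v$ would give $[v]=o$ for all $v$, contrary to the hypothesis.

For $i\in D$, let $\Phi_i$ be the permutation matrix of $\tau_i$. Otherwise put
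$$\Phi_iz=\sum_{\omega'\in\Omega}\Big(\sum_{\tau_i\omega=\omega'}z_\omega^2\Big)^{1/2}e_{\omega'}.$$
The reverse triangle inequality on each fibre of $\tau_i$ shows that $\Phi_i$ is nonexpansive. □

The mappings $\Phi_i$ may be singular at $0$. The following mapping removes the singularity at the cost of a small translation in one extra coordinate.

**Lemma 2.9.** *Let $Z$ be Euclidean, $0\le\sigma\le1$, $0<d\le1/2000$, and $\eta=d^{\sigma/(1+\sigma)}/300$. There is a nonexpansive mapping $G$ of $\mathbb R\times Z$ into itself such that*
$$G(a,z)=(a-d,z)\qquad\text{if }a\ge\tfrac14,\ \|z\|\le\eta,\tag{2.4}$$
$$\|G(a,z)-(a,0)\|\le\|(a,z)\|^{1+\sigma}\qquad\text{for all }(a,z).\tag{2.5}$$

*Proof.* Put $t=(17d)^{1/(1+\sigma)}$ and $\psi=t^\sigma/34$. Then $t<1/8$, $d=2t\psi\le t/2$, and $\eta\le\psi/8$. Let $Q=\{(a,z):\|z\|\le(a-t)\tan\psi\}$, and define
$$\rho=(a-t)\cos\psi+\|z\|\sin\psi,\qquad \chi=\min\{0,\max\{\rho,\,a-t+d\}\},$$
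$$G(a,z)=P_Q(a,z)+(\chi-d,0).$$

The functions $\rho$ and $\chi$ are 1-Lipschitz. On $\{\rho\le0\}$ we have $P_Q(a,z)=(t,0)$, and on $\{\rho\ge0\}$ we have $\chi=0$. So $G$ is nonexpansive on each of these sets. Every segment from one to the other meets $\{\rho=0\}$, so $G$ is nonexpansive everywhere. The points in (2.4) lie in $Q$ and have $\rho\ge0$, which proves (2.4).

Put $\nu=\|(a,z)\|$ and $\nu'=\|(a-t,z)\|$. The Cauchy–Schwarz inequality gives $|\rho-(a-t)|\le\psi\nu'$. If $\nu\le t/2$, then $\rho\le a-t+d\le0$, and hence $G(a,z)=(a,0)$.

Suppose that $\nu\ge t/2$. Inside $Q$ we have $\|z\|\le\psi\nu'$. Outside $Q$,
$$P_Q(a,z)=(t,0)+\rho_+\,(\cos\psi,\ \sin\psi\;z/\|z\|),$$
where the last term is zero if $\rho\le0$. In both cases $P_Q(a,z)$ is within $2\psi\nu'$ of $(t+(a-t)_+,0)$. Also $|\chi-\min\{0,a-t\}|\le\psi\nu'+d$. Since $\nu'\le3\nu$ and $d\le4\psi\nu$, we obtain
$$\|G(a,z)-(a,0)\|\le3\psi\nu'+2d\le17\psi\nu=\tfrac12t^\sigma\nu\le\nu^{1+\sigma}.\qquad\square$$

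## 3. Strong Convergence Theorems and Lower Bounds

We first characterize the schemes that may be used in (1.4), and then determine their rates. Call a family of nonexpansive mappings *$D$-smooth* if $\mathcal F\neq\emptyset$ and each $T_i$ with $i\in D$ is Gâteaux differentiable at some point of $\mathcal F$. For $D=\emptyset$, no differentiability is required.

**Theorem 3.1.** *For a scheme $\Sigma$ and a set $D$ of letters, the following are equivalent.*

*(i) $\Sigma$ collapses over $D$.*

*(ii) $F(V)=\mathcal F$ for every $D$-smooth family on every real Hilbert space.*

*(iii) For every such family and all data satisfying (H1)–(H3), (C1), (C2), and $\theta\ne\emptyset$, the algorithm (1.4) with $V_n=V$ converges strongly to the solution of (2.2) from every $x_1\in C$.*

*If (i) fails, then (ii) and (iii) fail in a space of dimension at most $\ell$, with $T_i$ orthogonal for all $i\in D$.*

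*Proof.* *Step 1. (i) implies (ii).* Let $Vx=x$. We check that the relation $y_u=y_v$ on the nodes obeys the three rules. Rule (R1) follows from Lemma 2.6, and (R2) is immediate.

Let $i\in D$, and let $T_i$ have derivative $L_i$ at $q\in\mathcal F$. If $u\xrightarrow{i}v$, then $\|y_u-q\|=\|y_v-q\|$ by Lemma 2.6. Lemma 2.7 gives
$$y_u-q=L_i^*(y_v-q).$$
Thus $y_v$ determines $y_u$, which is (R3). By (i), all node values equal $x$. Since every letter occurs, $x\in\mathcal F$.

*Step 2. (ii) implies (iii).* This is Lemma 2.3.

*Step 3. Failure of (i).* Take $H=Z$ and $T_i=\Phi_i$ from Lemma 2.8. The family is $D$-smooth, with $0\in\mathcal F$. For $x=e_o$, induction gives $y_v=e_{[v]}$. Hence $Ve_o=e_o$, although $e_o\notin\mathcal F$.

Let $C$ be the closed unit ball, let $F_k,\varphi,B,M$ vanish, and take $A=I$, $\gamma=1$, and $f\equiv e_o=x_1$. Then $0\in\theta$, but $x_n=e_o\notin\theta$ for all $n$. □

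**Remark 3.2.** The implication from (i) to (ii) also holds in strictly convex Banach spaces, the setting of [4, 5]. Take $q=0$ and $Vx=x$. Downward induction shows that all node values have norm $\|x\|$, and strict convexity gives (R1). It also shows that $T_i$ is affine on $[0,y_u]$ when $u\xrightarrow{i}v$, so $y_v=L_iy_u$ for $i\in D$. In the situation of (R3), we get
$$\|y_u+y_{u'}\|\ge\|L_i(y_u+y_{u'})\|=2\|x\|,$$
and therefore $y_u=y_{u'}$.

For the quantitative results, fix $\mathbf s=(s_1,\dots,s_m)\in[0,1]^m$ and $\kappa\ge1$. We consider nonexpansive families for which there are $q\in\mathcal F$ and bounded linear operators $L_i$ with
$$\|T_i(q+h)-q-L_ih\|\le\kappa\|h\|^{1+s_i},\qquad\|h\|\le1.\tag{3.1}$$
For $s_i=0$ this is no restriction, since $L_i=0$ will do. For $s_i>0$, the operator $L_i$ is the derivative at $q$, so $\|L_i\|\le1$. Define the *folding index*
$$\sigma=\max\big\{t\in[0,1]:\ \Sigma\text{ collapses over }\{i:s_i\ge t\}\big\},\tag{3.2}$$
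with $\sigma=0$ if there is no such $t$. In particular, $\sigma=1$ if $\Sigma$ collapses over $\emptyset$.

**Theorem 3.3.** *Suppose that $\sigma>0$. There is a constant $c$, depending only on $\Sigma$ and $\kappa$, such that every nonexpansive family satisfying (3.1) obeys*
$$\max_i\|x-T_ix\|\le c\,\|x-Vx\|^{\sigma/(1+\sigma)}\qquad\text{for }\|x-q\|\le1.\tag{3.3}$$

*Proof.* Translate so that $q=0$, and put $D=\{i:s_i\ge\sigma\}$ and $\delta=\|x-Vx\|$. Theorem 3.1 covers $\delta=0$. The left side of (3.3) is at most 2, so we may assume $0<\delta\le1$.

*Step 1. Errors in the rules.* By Lemma 2.6, the values at any pair of nodes in (R1) differ by at most $\max\{1,\sqrt{c_\Sigma}\}\sqrt\delta$.

Let $u\xrightarrow{i}v$ with $i\in D$. Taking the supremum in (2.3) over $\|h\|=t:=\delta^{1/(1+\sigma)}$ gives
$$\|y_u-L_i^*y_v\|\le\frac{c_\Sigma\delta}{2t}+\frac t2+\kappa t^\sigma.$$
Since $\sigma\le1$, both bounds are at most $\varepsilon:=c'\delta^{\sigma/(1+\sigma)}$, where $c'$ depends only on $\Sigma$ and $\kappa$.

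*Step 2. Propagation.* Perform the mergers that produce $\sim$. Suppose that, before a merger, the values in each class form a set of diameter at most $\Delta$. The two nodes being joined have values at distance at most $\varepsilon$, $\Delta$, or $\Delta+2\varepsilon$, according as the rule is (R1), (R2), or (R3). After the merger, all diameters are therefore at most $3\Delta+2\varepsilon$.

At the end there is one class, of diameter at most $3^\ell\varepsilon$. For a letter $i$, choose $u\xrightarrow{i}v$. Then
$$\|x-T_ix\|\le\|x-y_v\|+\|T_iy_u-T_ix\|\le2\cdot3^\ell\varepsilon.\qquad\square$$

A *deterministic method with $n$ calls* chooses $x_1\in H$, and then chooses each $x_{k+1}$ as an arbitrary function of $Vx_1,\dots,Vx_k$. Its output is $x_{n+1}$. The method may depend on $\Sigma,\mathbf s,\kappa$, and $n$. As in (1.4), it has access to the $T_i$ only through $V$. Put
$$\mathcal E_n=\inf_{\text{methods}}\ \sup_{\text{families}}\ \max_i\|x_{n+1}-T_ix_{n+1}\|,$$
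where the supremum is over nonexpansive families satisfying (3.1) at some $q\in\mathcal F$ with $\|q\|\le1$.

**Theorem 3.4.** *Let $H$ be infinite-dimensional, and let $\Sigma$ be a scheme in $m\ge2$ letters with folding index $\sigma$. For every $n\ge1$,*
$$\frac1{600}\,(2000\,\ell n)^{-\sigma/(1+\sigma)}\ \le\ \mathcal E_n\ \le\ c\,n^{-\sigma/(1+\sigma)},\tag{3.4}$$
*where $c$ depends only on $\Sigma$ and $\kappa$. The upper bound is achieved by $x_1=0$, $x_{k+1}=\frac k{k+1}Vx_k$, which is a special case of (1.4).*

*Proof.* *Step 1. The upper bound.* The stated iterates satisfy $\|x_k-q\|\le\|q\|\le1$ by induction. For $\sigma>0$, combine Lemma 2.2 with Theorem 3.3. For $\sigma=0$, the residual is at most 2.

*Step 2. A class of hard families for $\sigma<1$.* Put $D=\{i:s_i>\sigma\}$. This set equals $\{i:s_i\ge t\}$ for some $t\in(\sigma,1]$, so $\Sigma$ does not collapse over it. Take $\Omega,o,\tau_i,\Phi_i$ from Lemma 2.8. Take $G$ and $\eta$ from Lemma 2.9 with $d=1/(2000\,\ell n)$.

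Fix a unit vector $e\in H$. The family will depend on an orthonormal system
$$\{e_\omega\}_{\omega\in\Omega}\cup\{g_j\}_{j\ge1},\qquad e_o=\pm e,$$
to be chosen in Step 4. Let $Z=\operatorname{span}\{e_\omega\}$ and $X=Z^\perp$. Define
$$U\xi=\sum_{j\ge1}\langle\xi,g_j\rangle g_{j+1},\qquad b=\sqrt{1-(1-2d)^2},$$
$$p=b\sum_{j\ge1}(1-2d)^{j-1}g_j,\qquad q=\frac p2-\frac\eta2e_o.$$
Then $\|p\|=\|Up\|=1$, $\|q\|\le1$, $b\le2\sqrt d$, and $p-(1-2d)Up=bg_1$.

For $x\in H$, put $\xi=P_Xx$ and $z=P_Z(x-q)$. Let $\bar\xi$ be the projection of $\xi$ onto the closed ball of radius 2 about $0$, and write
$$\bar\xi-p/2=w-ap,\qquad w\perp p.$$
Let $Z_\eta=\{z\in Z:\|z\|\le\eta,\ z_\omega\ge0\text{ for all }\omega\}$. We set
$$T_ix=q+P_X(x-q)+\Phi_iz\qquad(i\in D),$$
$$T_ix=q+U(w-a'p)+z',\qquad (a',z')=G(a,\Phi_iP_{Z_\eta}z)\qquad(i\notin D).\tag{3.5}$$

The mappings with $i\in D$ are affine isometries fixing $q$. Those in (3.5) are compositions of nonexpansive mappings in the orthogonal coordinates $(a,w,z)$, and they also fix $q$. If $x=q+h$ with $\|h\|\le1$, then $\bar\xi=\xi$, and (2.5) gives
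$$\|T_i(q+h)-q-UP_Xh\|=\|(a',z')-(a,0)\|\le\|h\|^{1+\sigma}\le\|h\|^{1+s_i}\qquad(i\notin D).$$
Thus (3.1) holds for every choice of the orthonormal system.

*Step 3. The values of $V$.* If $\xi\perp g_j$ for all $j>n\ell$, then
$$a=\tfrac12-\langle\bar\xi,p\rangle\ge\tfrac12-2b\sqrt{n\ell}\ge\tfrac14.$$
By (2.4), for such $x$ and $i\notin D$,
$$P_XT_ix=U\bar\xi+\tfrac b2g_1,\qquad P_Z(T_ix-q)=\Phi_iP_{Z_\eta}z.\tag{3.6}$$
Define auxiliary mappings on pairs $(\xi,\zeta)$, with $\zeta\in\mathbb R$, by
$$\widehat T_i(\xi,\zeta)=\begin{cases}(\xi,\zeta),&i\in D,\\ \big(U\bar\xi+\frac b2g_1,\ P_{[-\eta/2,\eta/2]}\zeta\big),&i\notin D.\end{cases}$$

Let $1\le k\le n$, and suppose that
$$x\perp e_\omega\quad(\omega\ne o),\qquad x\perp g_j\quad(j>(k-1)\ell).\tag{3.7}$$
Write $x=\xi_0+\zeta_0e$ with $\xi_0\in X$. Let $(\xi_v,\zeta_v)$ be the node values for the mappings $\widehat T_i$. We claim that
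$$\xi_v\in\operatorname{span}\{\xi_0,g_1,\dots,g_{(k-1)\ell+v}\},\qquad P_Xy_v=\xi_v,\qquad P_Z(y_v-q)=\Big(\frac\eta2\pm\zeta_v\Big)e_{[v]},\tag{3.8}$$
with the same sign as in $e_o=\pm e$.

The claim holds for $v=0$. It passes to an averaging node because that node and its parents lie in one class. It passes to an evaluation node with $i\in D$ by linearity of $\Phi_i$. For $i\notin D$, use (3.6), Lemma 2.8, and
$$P_{Z_\eta}\Big(\Big(\frac\eta2\pm\zeta\Big)e_\omega\Big)=\Big(\frac\eta2\pm P_{[-\eta/2,\eta/2]}\zeta\Big)e_\omega.$$
Since $[\ell]=o$, (3.8) yields
$$Vx=\xi_\ell+\zeta_\ell e.\tag{3.9}$$
The right side is determined by $x,e,g_1,\dots,g_{k\ell}$. It depends neither on the sign nor on the remaining vectors.

*Step 4. The choice of the vectors.* Fix a method. When it makes its $k$th query $x_k$, choose orthonormal vectors $g_{(k-1)\ell+1},\dots,g_{k\ell}$ orthogonal to $e$, to the earlier $g_j$, and to $x_1,\dots,x_k$. Answer by the right side of (3.9).

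After the output $x_{n+1}$ is known, choose the remaining $g_j$ and the $e_\omega$ with $\omega\neq o$. Take them orthonormal and orthogonal to $e$, to $g_1,\dots,g_{n\ell}$, and to $x_1,\dots,x_{n+1}$. Finally, choose the sign so that $\langle x_{n+1},e_o\rangle\ge0$.

Each query $x_k$ satisfies (3.7), so all answers are true values of $V$ for the resulting family. Moreover,
$$P_Z(x_{n+1}-q)=te_o\qquad\text{with }t\ge\eta/2.$$
Take $i$ with $\tau_io\neq o$. By (3.6) if $i\notin D$, and directly if $i\in D$, the vector $P_Z(T_ix_{n+1}-q)$ is a multiple of $e_{\tau_io}$. Hence $\|x_{n+1}-T_ix_{n+1}\|\ge\eta/2$, which is the lower bound in (3.4).

*Step 5. The case $\sigma=1$.* Keep $d,U,b,p$, and take $Z=\mathbb Re$, $X=Z^\perp$, and $q=p/2$. Put $\chi(a)=P_{[-1,1]}(4a)$, $c_1=1/2$, and $c_i=-1/2$ for $i\ge2$. For every $i$, define $T_ix=q+U(w-a'p)+z'$ with
$$(a',z')=\big(a-d\chi(a),\ c_i\sqrt d\,\chi(a)e\big).$$
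These mappings fix $q$, and they are nonexpansive because $(1-4d)^2+4d\le1$. Let $L_i$ be the linear operator obtained by omitting the projection onto the ball and replacing $\chi(a)$ by $4a$. Since $|\chi(a)-4a|\le4a^2$, the error in (3.1) is at most $4\sqrt d\,\|h\|^2\le\|h\|^{1+s_i}$.

If $x\perp g_j$ for all $j>n\ell$, then $a\ge1/4$, and so
$$T_ix=U\bar\xi+\tfrac b2g_1+c_i\sqrt d\,e.$$
Each call again involves at most $\ell$ new vectors $g_j$, so they can be chosen as in Step 4. At the output, $\|T_1x_{n+1}-T_2x_{n+1}\|=\sqrt d$. One of the two residuals is therefore at least $\sqrt d/2$. □

**Remark 3.5.** The hard families do not depend on the weights $t_v$ except through the choice of orthonormal vectors. The lower bound therefore remains valid, with the same proof, if the method may select new weights at every call.

## 4. Applications

We now apply Section 3 to convex combinations of products and to the formulas (1.3) and (1.5).

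For a word $w=i_1\cdots i_r$, put $T_w=T_{i_1}\cdots T_{i_r}$. The empty word gives the identity. Let $w_1,\dots,w_k$ be words in which all the letters $1,\dots,m$ occur, and let
$$V=\sum_{j=1}^kp_jT_{w_j},\qquad p_j>0,\quad\sum_jp_j=1.\tag{4.1}$$
Its scheme computes each product along a separate chain from node 0 and then averages the results.

Let $\mathcal M$ be the smallest set of words that contains the empty word and all $w_j$, and has this property: if $w\in\mathcal M$, then $w'w\in\mathcal M$ if and only if $w'\in\mathcal M$.

**Corollary 4.1.** *Consider (4.1) for nonexpansive families on real Hilbert spaces with $\mathcal F\ne\emptyset$.*

*(i) $F(V)=\mathcal F$ for all such families if and only if $\mathcal M$ contains every letter.*

*(ii) $F(V)=\mathcal F$ for all such families that are Gâteaux differentiable at a common fixed point if and only if $w_1,\dots,w_k$ generate the free group on the letters. The same condition is necessary and sufficient for linear families.*

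*Proof.* Label each node of a chain by the word applied so far. Label node 0 and the averaging nodes by the empty word.

(i) Let $Vx=x$. By Lemma 2.6, every $T_{w_j}$ fixes $x$. The set of words fixing $x$ has the stated closure property, so it contains $\mathcal M$. This proves sufficiency.

Conversely, call two nodes equivalent if their labels $w$ give the same set $\{w':w'w\in\mathcal M\}$. This relation obeys (R1) and (R2). If $F(V)=\mathcal F$ always holds, Theorem 3.1 shows that it has only one class. Then all labels belong to $\mathcal M$. For each letter $i$, some $w$ and $iw$ are both labels, so $i\in\mathcal M$.

(ii) Let $\mathcal G$ be the subgroup generated by the $w_j$, and let $D$ contain all letters. Equality of the cosets $w\mathcal G$ of the labels obeys (R1)–(R3). If the scheme collapses over $D$, then all labels, and hence all letters, lie in $\mathcal G$.

If it does not collapse, the permutations in Lemma 2.8 define an action of the free group. Every $w_j$ fixes $o$ and some letter does not, so $\mathcal G$ is proper. Theorem 3.1, including its last assertion, finishes the proof. □

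**Corollary 4.2.** *Let $m\ge2$ and $\lambda_1,\dots,\lambda_m\in(0,1)$. The scheme $W_m$ collapses over $\emptyset$. The scheme $E_m$ collapses over $D$ if and only if $D\supset\{1,\dots,m-1\}$. Their folding indices are therefore $1$ and $\min\{s_1,\dots,s_{m-1}\}$, respectively.*

*Proof.* In $W_m$, every evaluation node is averaged with node 0, so (R1) suffices.

In $E_m$, the chain for $T_1\cdots T_k$ begins and ends in the class $o$. The chain for $T_1$ is thus a loop at $o$ with letter 1. Suppose that there are loops at $o$ with letters $1,\dots,k-1$, all in $D$. Applying (R3) from the end of the $k$th chain puts all its nodes in $o$ and produces a loop with letter $k$. This proves sufficiency by induction.

If $j<m$ and $j\notin D$, take $H=\mathbb R$ and
$$T_jx=|x|,\qquad T_{j+1}x=-x,\qquad T_i=I\quad\text{otherwise}.\tag{4.2}$$
This family is $D$-smooth and $\mathcal F=\{0\}$, but every product $T_1\cdots T_k$ fixes 1. By Theorem 3.1, $E_m$ does not collapse over $D$. □

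**Corollary 4.3.** *Let $\{T_i\}_{i\ge1}$ be nonexpansive, with $\lambda_i>0$ and $\sup_i\lambda_i<1$. Assume (H1)–(H3), (C1), (C2), and $\theta\ne\emptyset$. If each $T_i$ is Gâteaux differentiable at some point of $\mathcal F$, then (1.4) with $V_n=E_n$ converges strongly to the solution of (2.2). The differentiability assumption cannot be dropped for any single index.*

*Proof.* We have
$$E_{n+1}-E_n=\pi_{n+1}(T_1\cdots T_{n+1}-T_1\cdots T_n),\qquad\sum_n\pi_n<\infty.$$
So the summability condition in Lemma 2.3 holds, and the limit is $E=\sum_{k\ge0}\pi_k(1-\lambda_{k+1})T_1\cdots T_k$.

Let $Ex=x$ and $q\in\mathcal F$. The points $T_1\cdots T_kx$ lie in the closed ball of radius $\|x-q\|$ about $q$, and $x$ is their mean with positive weights. By strict convexity they all equal $x$. Thus $E_mx=x$ for every $m$, and $x\in\mathcal F$ by Corollary 4.2 and Theorem 3.1. Lemma 2.3 now applies.

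For the last assertion, use (4.2) with the remaining data as in Step 3 of Theorem 3.1, taking $f\equiv1=x_1$. □

Table 1 lists some consequences. Its entries follow from Theorem 3.4 and Corollaries 4.1 and 4.2. The mappings $T_1=|\cdot|$, $T_2=-I$ show that the second formula in the middle row does not collapse over $\emptyset$. For the last row, take $T_1=T_2=-I$.

**Table 1.** Order of $\mathcal E_n$ in infinite dimensions when all $s_i=s\in[0,1]$ and $m\ge2$.

| Formula | Folds that suffice for collapse | Order of $\mathcal E_n$ |
|---|---|---|
| $W_m$; $\ \frac12(T_1T_2+T_2T_1T_2)$ | forward | $n^{-1/2}$ |
| $E_m$; $\ \frac12(T_1T_2+T_1T_1T_2)$ | forward and backward | $n^{-s/(1+s)}$ |
| $\frac12(T_1T_2+T_2T_1)$ | no collapse | $1$ |

## 5. Numerical Examples

The first example compares $W_n$ with its expansion on the real line. The second shows that tests in a fixed dimension cannot replace the folding criterion.

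**Example 5.1.** Let $H=\mathbb R$, $C=[-1,1]$, $T_1x=|x|$, $T_2x=-x$, and $T_i=I$ for $i\ge3$. Let $F_k,\varphi,B,M$ vanish, and take
$$\lambda_i=\tfrac12,\qquad A=I,\qquad\gamma=1,\qquad f\equiv1,\qquad\epsilon_n=\frac1{n+1},\qquad x_1=1.$$
Then $\theta=\{0\}$. The algorithm (1.4) gives $x_n=2/n$ for $n\ge2$ when $V_n=W_n$, and $x_n=1$ for all $n$ when $V_n=E_n$.

*Proof.* On $C$, the algorithm reads $x_{n+1}=(1+nV_nx_n)/(n+1)$. We have $W_1x=E_nx=(x+|x|)/2$ for all $n$. For $n\ge2$ we have $U_{n,2}=0$, and hence $W_nx=x/2$. Both formulas follow by induction. □

**Example 5.2.** Let $k\ge3$, and let $\tau$ be the transposition of 0 and 1 in $\{0,\dots,k-1\}$. Put
$$V=\frac1k\sum_{j=0}^{k-1}T_1^{\,k-\tau(j)}\Big(\frac12T_2T_1^{\,j}+\frac12T_1^{\,\tau(j)}\Big).$$
If $\dim H\le k-2$, then $F(V)=\mathcal F$ for all nonexpansive $T_1,T_2$ with a common fixed point. In dimension $k-1$, this fails for two orthogonal matrices.

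*Proof.* Let $Vx=x$ and $z_j=T_1^jx$. Lemma 2.6 gives $T_1^kx=x$ and $T_2z_j=z_{\tau(j)}$. Products of the cyclic shift and $\tau$ give all permutations of the indices. Nonexpansiveness therefore forces all distances $\|z_i-z_j\|$, $i\ne j$, to be equal.

If this common distance is positive, the $z_j$ form a regular simplex and $\dim H\ge k-1$. Otherwise $x\in\mathcal F$.

For the failure, let $T_1$ and $T_2$ permute coordinates by the cyclic shift and by $\tau$ on $\{x\in\mathbb R^k:\sum_jx_j=0\}$. The vector $(k-1,-1,\dots,-1)$ is fixed by $V$ but not by $T_1$. □
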